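# A Short Proof of the Generalization Bound For Node Classification on Pruned Training Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pruning the training nodes of a large graph makes learning cheaper, and Wang et al. bounded its effect on the test risk in terms of a bottleneck distance and a maximum flow. Their proof combines a derandomized PAC-Bayesian theorem, an exponential moment bound for the train–test discrepancy, matrix concentration, and a union bound over weight scales. We prove the same theorem without these four ingredients. A ball around a network has more Gaussian mass than the set of badly behaved networks, so the network has a well-behaved neighbor, and one neighbor is enough. The resulting bound holds for all admissible networks simultaneously, has explicit constants, and needs no larger training set. Hoeffding's lemma is the only concentration result the proof uses.

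## 1 INTRODUCTION

Graph neural networks (GNNs) can often be trained on a fraction of the labeled nodes with little loss of accuracy. To explain which fractions work, Wang et al. [1, Theorem 3] bound the test risk through two properties of the selected subset. A bottleneck distance measures how far the test nodes are from the subset, and a maximum flow measures how evenly the subset represents them.

However, checking this bound means following an argument through three papers [1, 2, 3]. One proves a PAC-Bayesian theorem for randomized classifiers and derandomizes it by truncating the posterior. One then controls an exponential moment of the train–test discrepancy by matrix concentration, and finishes with a union bound over a grid of weight scales. This raises two questions:

(1) Can the bound be proved directly for a deterministic network?

(2) Does a direct proof lose anything in the assumptions, the rate, or the required sample size?

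For the first question, we observe that the discrepancy assumption in [1] already confines the networks that transfer badly to a set of exponentially small Gaussian mass. Such a set cannot cover the ball around a network of moderate norm. We pick an uncovered point and compare margins. This costs an extra error term, but only for networks whose norm is large enough that the complexity term pays for it.

For the second question, nothing is lost. Term by term, our bound is at most the explicit bound reached in the proof in [1].

## 2 BACKGROUND AND RELATED WORKS

**Node classification**. Each node $i$ has a fixed representation $H_i$, obtained by propagating features over the graph. Labels $y_i$ are drawn independently from a finite set $\mathcal Y$, with $\Pr(y_i=y)=\eta_y(H_i)$. There is a set $\mathcal V^{(\mathrm{ts})}$ of $m$ test nodes and a set $\mathcal S$ of $k$ training nodes. As in the algorithm of [1], $\mathcal S$ is selected without using the labels.

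A classifier is a ReLU network $h_w(x)=W_L\phi(\cdots\phi(W_1x))$ with weights $w=(W_1,\dots,W_L)$ and largest width $b$. We use the two norms
$$|w|:=\Big(\sum_l\|W_l\|_F^2\Big)^{1/2},\qquad T(w):=\max_l\|W_l\|_2\le |w|.$$
The loss of a score vector $z$ at margin $s$ is $\ell^s(z,y):=\mathbf 1[z_y\le s+\max_{y'\ne y}z_{y'}]$. We write $\hat{\mathcal L}^s_{\mathcal S}(w)$ for the average of $\ell^s(h_w(H_j),y_j)$ over $j\in\mathcal S$, and $\mathcal L^s_{\mathcal S}(w)$ for its expectation. The expected average over the test nodes is $\mathcal L^s_{\mathrm{ts}}(w)$.

**Generalization bounds for GNNs**. The closest earlier works are [1] and the subgroup analysis of Ma, Deng and Mei [2], which builds on Neyshabur, Bhojanapalli and Srebro [3]. Later analyses [4, 5] retain the PAC-Bayesian route. Biggs and Guedj [6] simplify derandomization for i.i.d. data by coupling, while keeping a posterior and a KL divergence. Park et al. [7] use optimal transport to prove a different bound, in which Wasserstein distances are multiplied by the rate of change of the margin. We know of no proof of the theorem of [1] other than the original one.

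**Prior mass arguments**. Our ingredients are classical. Bounding risk through the prior mass of a set, using Fubini's theorem and Markov's inequality, goes back to McAllester [8]. Herbrich and Graepel [9] applied this to a ball around a linear classifier. Comparing the mass of a ball with that of an exponentially small exceptional set is standard in Bayesian nonparametrics [10]. Lemma 2(a) below is a simple form of the perturbation bound in [3], and Lemma 2(b) is the Gaussian shifted-ball inequality (see [11]). Both are proved here. Our contribution is to reduce the theorem to the choice of one neighbor and a two-case comparison.

## 3 GENERALIZATION RISK OF PRUNED TRAINING SETS

### 3.1 Modelling

The definitions and assumptions in this section are those of [1].

**Definition 3.1** (Bottleneck distance). $\Delta:=\max_{i\in\mathcal V^{(\mathrm{ts})}}\min_{j\in\mathcal S}\|H_i-H_j\|_2$.

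**Definition 3.2** (Max flow). A flow is an array $f_{ij}\ge0$, indexed by $i\in\mathcal V^{(\mathrm{ts})}$ and $j\in\mathcal S$, that vanishes when $\|H_i-H_j\|_2>\Delta$ and satisfies $\sum_jf_{ij}\le k/m$ and $\sum_if_{ij}\le1$. The largest value of $\sum_{i,j}f_{ij}$ is denoted by $\mathit{flow}(\mathcal S)$.

**Settings**. Fix $\gamma>0$, $0<\alpha<1/4$ and $0<\delta<1$, and let $\Delta>0$. (The bound of [1] is vacuous at $\gamma=0$, and its sample size condition excludes $\Delta=0$.) Put
$$\lambda:=k^{2\alpha},\qquad \rho:=\Big(\frac{\gamma}{8\Delta}\Big)^{1/L},\qquad \sigma^2:=\frac{\rho^2}{2b(k^\alpha+\ln 2bL)}.$$
Let $P=\mathcal N(0,\sigma^2I)$ on the weights. This is the prior used in the proof in [1]. Let $r$ be the median of $T$ under $P$, and write $K(w):=|w|^2/(2\sigma^2)$.

### 3.2 Results and Analysis

We first treat networks of small norm, for which smoothness of the labels suffices.

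**Assumption 3.1** (Smoothness). *Every $\eta_y$ is $c$-Lipschitz.*

The cost of passing from the selected nodes to the test nodes will be
$$\varepsilon:=\frac{2(k-\mathit{flow}(\mathcal S))}{k}+|\mathcal Y|c\Delta .$$

**Lemma 1.** *Under Assumption 3.1, if $T(w)\le\rho$, then $\mathcal L^{s}_{\mathrm{ts}}(w)\le\mathcal L^{s+\gamma/4}_{\mathcal S}(w)+\varepsilon$ for every $s\ge0$.*

This is a version of [1, Lemma 2], which we prove by summing one inequality along a flow. All proofs are in Appendix A.

For larger networks, such a comparison is only assumed to fail rarely. Let
$$\mathcal D:=\big\{v:\ \mathcal L^{\gamma/4}_{\mathrm{ts}}(v)>\mathcal L^{\gamma/2}_{\mathcal S}(v)+\varepsilon+k^{-\alpha}\big\}.$$

**Assumption 3.2** (Small generalization discrepancy). *$P(\mathcal D\mid T>\rho)\le e^{-\lambda}$.*

**Assumption 3.3** (Constant norms). *There are constants $B,C$ such that $\|H_i\|_2\le B$ on $\mathcal V^{(\mathrm{ts})}\cup\mathcal S$, and the networks under consideration satisfy $\|W_l\|_F\le C$ for all $l$. We call these networks admissible.*

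We say that $k$ is *large enough* if
$$LBr(C+r)^{L-1}\le\gamma/8\qquad\text{and}\qquad k^\alpha\ge\ln 2bL. \tag{1}$$
By scaling, $r/\sigma$ depends only on the architecture, so the first inequality just asks that $\sigma$ be below a constant. Appendix B checks that (1) demands no more than [1] does.

**Lemma 2.** *Under Assumption 3.3 and (1), let $w$ be admissible and let $N(w):=\{v:T(v-w)\le r\}$. Then:*

*(a) $\|h_v(H_i)-h_w(H_i)\|_2\le\gamma/8$ for all $v\in N(w)$ and $i\in\mathcal V^{(\mathrm{ts})}\cup\mathcal S$;*

*(b) $P(N(w))\ge\frac12e^{-K(w)}$.*

These two lemmas lead to the main result.

**Theorem 3.** *Under Assumptions 3.1–3.3, let $k$ be large enough. With probability at least $1-\delta$ over the labels of $\mathcal S$, every admissible $w$ satisfies*
$$\mathcal L^0_{\mathrm{ts}}(w)\le\hat{\mathcal L}^\gamma_{\mathcal S}(w)+\frac{2K(w)+\ln(5/\delta)}{\lambda}+\frac{\lambda}{8k}+\varepsilon. \tag{2}$$
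*Consequently, with $\ln_+:=\max(\ln,0)$,*
$$\begin{aligned}\mathcal L^0_{\mathrm{ts}}(w)\le\hat{\mathcal L}^\gamma_{\mathcal S}(w)&+\frac{4b\sum_l\|W_l\|_F^2}{k^\alpha(\gamma/8)^{2/L}}\Delta^{2/L}+\frac{5}{k^{2\alpha}}\ln_+\frac{LC(2B)^{1/L}}{\gamma^{1/L}\delta}\\&+\frac{1}{8k^{1-2\alpha}}+\frac{2(k-\mathit{flow}(\mathcal S))}{k}+|\mathcal Y|c\Delta .\end{aligned}\tag{3}$$

**Remark 1.** Inequality (3) is [1, Theorem 3] with explicit constants. The logarithm can be negative only when $\hat{\mathcal L}^\gamma_{\mathcal S}(w)=1$, where no error term is needed. The explicit estimate in [1], even before its union bound, is (2) with $\ln(5/\delta)$ increased to $\ln(3/\delta)+2$ and $\lambda/(8k)$ increased to $\lambda/(4k)$.

## 4 CONCLUSIONS AND FUTURE DIRECTIONS

The generalization bound for pruned training nodes follows from a sum along a flow and a comparison of Gaussian masses. The proof also isolates the role of Assumption 3.2: it supplies one well-behaved neighbor to each network with $T(w)>\rho$ for which the bound is nontrivial. Finding a checkable condition on the graph that supplies such a neighbor is a natural next step.

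## A FULL THEORETICAL ANALYSIS

We use Hoeffding's lemma [12]: a random variable $\xi\in[0,1]$ satisfies $\mathbb E\,e^{a(\mathbb E\xi-\xi)}\le e^{a^2/8}$ for every real $a$. We also use an immediate property of the margin loss:
$$\|z-z'\|_2\le\gamma/8\quad\Longrightarrow\quad \ell^s(z,y)\le\ell^{s+\gamma/4}(z',y). \tag{4}$$

### A.1 Analysis of networks with small norm

PROOF OF LEMMA 1. Let $p_i$ be the expected loss of $w$ at test node $i$ with margin $s$. Let $q_j$ be its expected loss at $j\in\mathcal S$ with margin $s+\gamma/4$. Take a maximum flow $f$.

The map $h_w$ is $\rho^L$-Lipschitz. So if $f_{ij}>0$, the outputs at $i$ and $j$ differ by at most $\rho^L\Delta=\gamma/8$. By (4) and Assumption 3.1,
$$p_i\le\sum_y\eta_y(H_i)\,\ell^{s+\gamma/4}(h_w(H_j),y)\le q_j+|\mathcal Y|c\Delta .$$
Test node $i$ has weight $1/m$, of which the flow carries $\sum_jf_{ij}/k$. The weight left over totals $1-\mathit{flow}(\mathcal S)/k$. Using $p_i\le1$ and then $\sum_if_{ij}\le1$, we obtain
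$$\frac1m\sum_ip_i\le\frac1k\sum_{i,j}f_{ij}p_i+1-\frac{\mathit{flow}(\mathcal S)}k\le\frac1k\sum_jq_j+\varepsilon.\qquad\square$$

### A.2 Analysis of the ball around a network

PROOF OF LEMMA 2. (a) Turn $w$ into $v$ one layer at a time. At each step, one layer changes by at most $r$ in spectral norm, and the others have norm at most $C+r$. Since $\phi$ is 1-Lipschitz and $\phi(0)=0$, the output moves by at most $Br(C+r)^{L-1}$. Sum the $L$ steps and apply (1).

(b) The set $N(0)$ is symmetric and has mass at least $1/2$. Translating the Gaussian density and averaging over $\pm u$ gives
$$P(N(w))=e^{-K(w)}\int_{N(0)}\cosh\frac{\langle w,u\rangle}{\sigma^2}\,dP(u)\ge\tfrac12e^{-K(w)}.\qquad\square$$

### A.3 Analysis of the test risk

PROOF OF THEOREM 3. Let $X(v):=\mathcal L^{\gamma/2}_{\mathcal S}(v)-\hat{\mathcal L}^{\gamma/2}_{\mathcal S}(v)$. For each $v$, independence of the labels and Hoeffding's lemma give $\mathbb E\,e^{\lambda X(v)}\le e^{\lambda^2/(8k)}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
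$$\int e^{\lambda X}\,dP\le e^{\lambda^2/(8k)}/\delta. \tag{5}$$
Fix labels satisfying (5). Take any admissible $w$, write $K=K(w)$, and set
$$t:=\frac{K+\ln(5/\delta)}{\lambda}+\frac{\lambda}{8k}.$$
If $t\ge1$, then (2) is trivial. So assume $t<1$, which implies $\lambda>K+\ln5$.

**Choosing a neighbor**. Lemma 1 gives $\mathcal D\subseteq\{T>\rho\}$, so Assumption 3.2 gives $P(\mathcal D)\le e^{-\lambda}\le\frac15e^{-K}$. By (5) and Markov's inequality, also $P(X>t)\le\frac15e^{-K}$. These two sets cannot cover $N(w)$, whose mass is at least $\frac12e^{-K}$. Hence there is a $v\in N(w)$ with $v\notin\mathcal D$ and $X(v)\le t$.

**Comparing margins**. By Lemma 2(a) and (4), we may switch between $w$ and $v$ in any of our losses by raising the margin by $\gamma/4$. If $T(w)\le\rho$, we apply Lemma 1 and then switch:
$$\mathcal L^0_{\mathrm{ts}}(w)\le\mathcal L^{\gamma/4}_{\mathcal S}(w)+\varepsilon\le\mathcal L^{\gamma/2}_{\mathcal S}(v)+\varepsilon .$$
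If $T(w)>\rho$, then $K>\rho^2/(2\sigma^2)\ge k^\alpha$, so $k^{-\alpha}\le K/\lambda$. Here we switch first and then use $v\notin\mathcal D$:
$$\mathcal L^0_{\mathrm{ts}}(w)\le\mathcal L^{\gamma/4}_{\mathrm{ts}}(v)\le\mathcal L^{\gamma/2}_{\mathcal S}(v)+\varepsilon+K/\lambda .$$
In both cases, (2) follows from
$$\mathcal L^{\gamma/2}_{\mathcal S}(v)\le\hat{\mathcal L}^{\gamma/2}_{\mathcal S}(v)+t\le\hat{\mathcal L}^{\gamma}_{\mathcal S}(w)+t .$$

**Rewriting the bound**. Since $k^\alpha\ge\ln2bL$, we have $2K/\lambda\le4b|w|^2/(\rho^2k^\alpha)$, which is the first error term of (3).

Any two coordinates of $h_w(H_j)$ differ by at most $\sqrt2BC^L$. If $\sqrt2BC^L\le\gamma$, then $\hat{\mathcal L}^\gamma_{\mathcal S}(w)=1$ and (3) is trivial. Otherwise $A:=LC(2B/\gamma)^{1/L}>L\,2^{1/(2L)}\ge\sqrt2$. Thus $A^5>5$ and $\ln(5/\delta)\le5\ln(A/\delta)$, which gives (3). $\square$

## B COMPARISON WITH THE ORIGINAL HYPOTHESES

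This appendix is not used in the proof. It checks that our hypotheses match those of [1].

**Sample size**. In [1], "large enough" is specified as
$$\sigma<\frac{\gamma}{84LB\beta^{L-1}\sqrt{b\ln4bL}}, \tag{6}$$
where $\beta$ approximates the geometric mean of the spectral norms to relative error $1/L$. That mean can equal $C$. Covering the admissible class therefore requires (6) for some $\beta\ge(1-1/L)C$, and then $\beta^{L-1}\ge C^{L-1}/e$.

The original argument relies on the following estimate [13]. If $U$ has at most $b$ rows and columns and independent $\mathcal N(0,\sigma^2)$ entries, then $\Pr(\|U\|_2>x)\le2be^{-x^2/(2b\sigma^2)}$. A union bound over the layers gives $r\le\sigma\sqrt{2b\ln4bL}$, so (6) yields $LBrC^{L-1}<e\sqrt2\,\gamma/84$.

We may suppose $\gamma<\sqrt2BC^L$, since otherwise (2) and (3) hold trivially. Then $r<C/L$, and
$$LBr(C+r)^{L-1}<e^2\sqrt2\,\gamma/84<\gamma/8 .$$
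This is the first inequality of (1). The second is not needed for (2). It only replaces $k^\alpha+\ln2bL$ by $O(k^\alpha)$, a step that [1] also takes.

**Variance of the prior**. Assumption 5.2 of [1] is worded for some variance at most our $\sigma^2$, and the proof there applies it at exactly $\sigma^2$. Our proof of (2) works unchanged for any smaller variance, with $P$, $r$ and $K$ defined accordingly.

However, (3) is false if the assumption may be met with an arbitrarily small variance $\tau^2$. Take $L=1$, $\gamma=1/2$, two classes, and all labels equal to 1. Place the selected nodes at $e_1\in\mathbb R^2$ and the test nodes at $e_2$, so that $\Delta=\sqrt2$ and $c=\varepsilon=0$. The identity matrix has empirical margin loss 0 and test risk 1, which violates (3) for large $k$.

On the other hand, every $V\in\mathcal D$ has margin above $\gamma/2$ at $e_1$ and at most $\gamma/4$ at $e_2$. Hence $u^{\mathsf T}Vu>\gamma/8=\sqrt2\rho$ for $u=(e_1-e_2)/\sqrt2$. With $g$ a standard normal variable, the conditional probability in Assumption 3.2 is then at most
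$$\frac{\Pr(g>\sqrt2\rho/\tau)}{\Pr(g>\rho/\tau)},$$
which tends to 0 as $\tau\to0$. The variance must therefore be specified, and we have taken the value used in the proof in [1].
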